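\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\algorithmcfname}{Game}

\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Trading Corruptions for Guesses: Re-Identification of Independent Messages in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a re-identification attack, $n$ users each send one independent message through a shuffler, and an adversary who knows their distributions tries to locate the message of a target. Su, Cheng and Wang bound the success probability by disclosing the positions of some other users to the adversary. We determine how much such disclosures, which we call corruptions, can be worth.

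For arbitrary discrete message distributions, we prove that an adversary who corrupts $c_1,\dots,c_r$ users in $r$ adaptive rounds and then makes $k$ guesses does no better than one who corrupts nobody and makes $k\prod_t(c_t+1)$ guesses. Thus $c$ corruptions multiply the success probability by at most $c+1$ in one round, and by at most $2^c$ in general. For every choice of $k,c_1,\dots,c_r$, the factor is optimal as $n\to\infty$.

We then exhibit a limit on improving their bound $M/n$, where $M$ is the largest likelihood ratio between the target's input and any other input. For every $\eta\in(0,1/10]$, infinitely many $n$ and every $M\ge1/\eta$, we construct a randomizer and inputs for which the true success probability is at most $(1+8\eta)/n$, yet $O(\eta^{-2}\log^3n)$ adaptive corruptions attain their blanket bound in full. For $M=\infty$ these corruptions locate the target with certainty, whereas one round needs $\Omega(n)$ corruptions and any strategy needs $\Omega(\log n)$.
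\end{abstract}

\section{Introduction}

A shuffler hides who sent which message by publishing the messages in random order. How well this works depends on how much the messages resemble one another. Su, Cheng and Wang~\cite{SCW} measure it as follows. User $i\in[n]$ independently sends $y_i\sim P_i$. An adversary who knows the \emph{population} $\bP=(P_1,\dots,P_n)$ sees the shuffled list and guesses the position of $y_1$. We write $\beta^k(\bP)$ for the optimal success probability with $k$ guesses, and $\beta=\beta^1$. The multiplicative Bayesian advantage is $n\beta(\bP)$.

They solve the \emph{basic setting} $P_2=\dots=P_n$ exactly. For other populations, they tell the adversary the positions of enough users to leave a basic setting behind. When $P_i=\R(x_i)$ for a local randomizer $\R$, this yields
\begin{equation}\label{eq:M}
\beta(\bP)\le\frac Mn,\qquad
M=\sup_y\frac{\Pr[\R(x_1)=y]}{\inf_x\Pr[\R(x)=y]}.
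\end{equation}
For a fixed randomizer and the worst inputs, \eqref{eq:M} is asymptotically sharp. The room for improvement therefore lies in using the actual population, including the users whose positions the proof gives away.

This raises two questions. How much anonymity can be lost by disclosing the positions of $c$ users? And would an improved bound survive if a few users really did disclose their positions, for instance under coercion? We call such a disclosure a \emph{corruption}.

A small example shows why the first question is delicate. Let $y_1$ be uniform on $\mathbb{Z}_n$ and let $y_i=y_1+i-1$. The shuffled list always consists of all residues, so the adversary succeeds with probability $1/n$. A single corruption reveals $y_1$ and raises this to $1$. Here the adversary uses all $\log_2n$ bits of the disclosed position.

The messages in this example are dependent. We prove that with independent messages a disclosed position is worth at most \emph{one} bit, whatever the distributions are. Let $\beta^k(\bP;\bc)$ be the optimal success probability when the adversary, after seeing the list, corrupts $\bc=(c_1,\dots,c_r)$ users in $r$ adaptive rounds. With $\Gamma=\prod_t(c_t+1)$, we show that
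\begin{equation}\label{eq:main}
\beta^k(\bP;\bc)\le\beta^{k\Gamma}(\bP)\le\Gamma\cdot\beta^k(\bP).
\end{equation}
Read from right to left, this is a lower bound on the risk of re-identification. For example, the bound on $\beta(\bP)$ obtained by discarding $c$ given users can never be improved by more than a factor $c+1$. We also show that no smaller factor independent of $n$ can replace $\Gamma$, for any $k$ and $\bc$.

The answer to the second question can be negative in a strong sense. We construct populations whose true multiplicative advantage is arbitrarily close to $1$, so that \eqref{eq:M} overestimates it by a factor of almost $M$. By~\eqref{eq:main}, one round of $c$ corruptions raises the advantage to at most about $c+1$. Nevertheless, $O(\log^3n)$ adaptive corruptions raise it to $(1+o(1))M$, for any $M$ between a large constant and $n/\log^4n$. Against such an adversary, \eqref{eq:M} is asymptotically exact on these populations.

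The proof of~\eqref{eq:main} views the posterior as a weighted random perfect matching between users and positions. The simulating adversary treats the $c$ users to be corrupted as copies of the target, and finds the most likely set of $c+1$ positions for this group. An exchange inequality for permanents shows that this one set is at least as good as the best single guess after \emph{every} possible outcome of the corruptions. In our constructions the users form a path or a tree, and corruptions reveal the direction in which the target lies.

\textbf{In summary, for independent users with one message each:}
\begin{itemize}
\item We convert corruptions into guesses at the rate~\eqref{eq:main} (Theorem~\ref{thm:main}), and deduce a limit on the benefit of dummy messages (Corollary~\ref{cor:dummy}).
\item We show that this rate is optimal for every schedule when $n$ is large (Theorem~\ref{thm:tight}).
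\item We give populations with almost ideal anonymity for the target on which polylogarithmically many adaptive corruptions attain the blanket bound (Theorem~\ref{thm:tree}).
\item We determine, up to logarithmic factors, the least number of corruptions that can turn a success probability of $2/n$ into $1/2$. For a fixed number $r\ge2$ of rounds, it lies between $\Omega(n^{1/r})$ and, for infinitely many $n$, $O(n^{1/r}\log n)$ (Corollary~\ref{cor:rounds}).
\end{itemize}

\section{Background}

\subsection{Decompositions in the shuffle model}\label{sec:decomp}

A randomizer $\R:\mathbb{X}\to\mathbb{Y}$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\Pr[\R(x)=y]\le e^\varepsilon\Pr[\R(x')=y]$ for all $x,x',y$. In that case $M\le e^\varepsilon$. The \emph{blanket} of $\R$~\cite{Blanket} is the measure $\alpha Q^{\mathrm B}(y)=\inf_x\Pr[\R(x)=y]$, where $Q^{\mathrm B}$ is a probability distribution. The \emph{clone} decomposition~\cite{Clones} instead extracts a multiple of $\R(x_1)$ from each $\R(x)$.

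Let $\beta_N(P,Q)$ denote $\beta(P,Q,\dots,Q)$ with $N$ users, and put
\[
\psi=\Ex\big[\beta_N(\R(x_1),Q^{\mathrm B})\big],\quad N\sim1+\mathrm{Bin}(n-1,\alpha),
\]
with $\psi=1$ if $\alpha=0$. Theorems 6--10 of~\cite{SCW} show that $\beta(\bP)\le\psi\le M/n$ for all inputs $x_2,\dots,x_n$. They also show that no other common component gives a smaller bound than $\psi$ in their reduction. We call $\psi$ the \emph{blanket bound}, and use these results only for comparison.

Related measures of linkage are studied in~\cite{Carey,SCWmi}. Dishonest users appear in robust shuffle privacy~\cite{Robust} and in the collusion analysis of~\cite{Augmented}. These last two works bound worst-case privacy parameters in terms of the number of honest users. We compare the risk with and without corruptions on the same, arbitrary population. To our knowledge, no such comparison with a factor independent of $n$ was known.

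\subsection{Permanents and exchange arguments}

Edman, Sivrikaya and Yener~\cite{Edman} proposed measuring the anonymity of a mix by a permanent. The combinatorial tools that we apply to this model have a long history. Switching two matchings along an alternating path is classical~\cite{HL,JS}, and quantitative exchange inequalities for broader classes of weights are developed in~\cite{ALOVV}. Choosing a set of maximum volume to dominate all other elements is the idea behind barycentric spanners~\cite{AK}. Repeatedly peeling off such sets is used to build coresets for determinant maximization~\cite{MV}. We prove the exact forms that we need in Section~\ref{sec:analysis}.

\section{Problem formulation}

\subsection{Re-identification attack with corruptions}

Throughout, $P_1,\dots,P_n$ are distributions on a countable set $\mathbb{Y}$, and user $1$ is the target. We write $\tau(i)$ for the position of user $i$ after shuffling; this is $\sigma^{-1}(i)$ in~\cite{SCW}. A \emph{schedule} is a tuple $\bc=(c_1,\dots,c_r)$ of nonnegative integers. Game~\ref{game} describes the attack. Corruptions take place after shuffling and do not alter any message.

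\begin{algorithm}[t]
Draw $y_i\sim P_i$ independently for $i\in[n]$\\
Draw a uniform permutation $\tau$ of $[n]$\\
Set $z_{\tau(i)}\gets y_i$ for all $i$, and give $\bz$ to $\mathcal{A}$\\
\For{$t=1$ \textbf{to} $r$}{
$\mathcal{A}$ chooses $I_t\subseteq\{2,\dots,n\}$ with $|I_t|\le c_t$\\
$\mathcal{A}$ receives $(i,\tau(i))$ for every $i\in I_t$}
$\mathcal{A}$ outputs $T\subseteq[n]$ with $|T|\le k$\\
\textbf{return} $\tau(1)\in T$
\caption{$\mathbf{CorruptGame}^{\bP}_{\mathcal{A}}(k,\bc)$}\label{game}
\end{algorithm}

\begin{definition}
Let $\beta^k(\bP;\bc)$ be the largest winning probability in Game~\ref{game} among computationally unbounded adversaries who know $\bP$. We omit $\bc$ when there are no corruptions, and $k$ when $k=1$. We also set
\[
|\bc|=\sum_{t=1}^rc_t,\qquad\Gamma(\bc)=\prod_{t=1}^r(c_t+1).
\]
\end{definition}

By averaging, deterministic adversaries suffice.

\textbf{Positions and values.} A corrupted user might disclose only the value $y_i$. This is less information, so our upper bounds still apply. If every message carries a long independent random tag, the posterior of $\tau$ is unchanged and values determine positions with high probability. Our attacks then apply as well.

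\subsection{Relation to generic leakage bounds}

Side information with $m$ possible values multiplies an optimal guessing probability by at most $m$~\cite{DORS}. For Game~\ref{game} this gives the factor $n^{|\bc|}$. Since $\beta(\bP)\ge1/n$, that bound is vacuous even for one corruption.

The basic setting lies at the other extreme. After any corruptions, the posterior of $\tau(1)$ on the undisclosed positions is proportional to $P_1(z_j)/P_2(z_j)$. The ranking of these positions never changes, so $\beta^k(\bP;\bc)\le\beta^{k+|\bc|}(\bP)$. In a general population a corruption can reorder the positions, and this is the effect that we must control.

\section{Analysis for Arbitrary Populations}\label{sec:analysis}

\subsection{Bayesian optimal attack}

Fix an observation $\bz$ of positive probability and let $L_{ij}=P_i(z_j)$. By independence and Bayes' rule,
\begin{equation}\label{eq:gibbs}
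\Pr[\tau\mid\bz]=\frac{1}{\operatorname{per}L}\prod_{i}L_{i,\tau(i)},
\end{equation}
where $\operatorname{per}$ is the permanent. Let $I$ be a set of $c$ users other than the target, and let $H=[n]\setminus(I\cup\{1\})$. For a set $A$ of $c+1$ positions, define
\[
w(A)=\sum_{f}\ \prod_{i\in H}L_{i,f(i)},
\]
where $f$ ranges over the bijections $H\to[n]\setminus A$. The function $w$ is not identically zero, because $\operatorname{per}L>0$.

We write $A+a$ and $A-a$ for adding and removing an element. Put $u(a)=L_{1a}$. For a set $B$ of $c$ positions, let
\begin{equation}\label{eq:phi}
\varphi_B(a)=\begin{cases}u(a)\,w(B+a),&a\notin B,\\0,&a\in B,\end{cases}
\end{equation}
and let $\varphi_B(T)=\sum_{a\in T}\varphi_B(a)$. If the corrupted users $I$ turn out to occupy $B$, in any order, then by~\eqref{eq:gibbs} the posterior of $\tau(1)$ is proportional to $\varphi_B$. The optimal adversary then guesses the $k$ largest entries of $\varphi_B$.

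\subsection{One list for all outcomes}

\begin{lemma}\label{lem:exchange}
Let $A$ and $C$ be sets of $c+1$ positions, and let $a\in C\setminus A$. Then
\[
w(A)\,w(C)\le\sum_{a'\in A\setminus C}w(A-a'+a)\,w(C-a+a').
\]
\end{lemma}

\begin{proof}
The left side is the total weight of the pairs of bijections $f:H\to[n]\setminus A$ and $g:H\to[n]\setminus C$. Given such a pair, put $j_0=a$ and define
\[
i_t=f^{-1}(j_{t-1}),\qquad j_t=g(i_t)
\]
for as long as $j_{t-1}\notin A$. The map $g\circ f^{-1}$ is injective and $a$ is outside its range, so no position repeats. The sequence therefore stops at some $a'=j_\ell\in A$ with $\ell\ge1$. As $a'$ is in the range of $g$, we have $a'\notin C$.

Exchange the values of $f$ and $g$ on $i_1,\dots,i_\ell$. That is, set $f'(i_t)=j_t$ and $g'(i_t)=j_{t-1}$, and keep all other values. Then $f'$ is a bijection onto the complement of $A-a'+a$, and $g'$ is a bijection onto the complement of $C-a+a'$. The product of the two weights is unchanged.

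Given $(a',f',g')$, we recover the sequence by starting at $a$ and applying $g'^{-1}$ and $f'$ alternately until $a'$ is reached. So $(f,g)\mapsto(a',f',g')$ is injective, and the inequality follows.
\end{proof}

\begin{lemma}\label{lem:list}
For each $k\ge1$ there is a set $\Lambda$ of at most $k(c+1)$ positions, depending only on $k$, $u$ and $w$, such that
\[
\varphi_B(T)\le\varphi_B(\Lambda)\quad\text{whenever }|B|=c\text{ and }|T|\le k.
\]
\end{lemma}

\begin{proof}
\emph{One guess.} We first show that for every nonnegative function $u$ there is a set $A$ of size $c+1$ with
\begin{equation}\label{eq:dominate}
\varphi_B(a)\le\varphi_B(A)\quad\text{for all }B\text{ and }a.
\end{equation}
Suppose that $u$ is strictly positive, and let $A$ maximize $w(A)\prod_{j\in A}u(j)$. Then $w(A)>0$. For $a\notin A$ and $a'\in A$, maximality gives
\[
u(a)\,w(A-a'+a)\le u(a')\,w(A).
\]
Inequality~\eqref{eq:dominate} is trivial for $a\in A\cup B$. For any other $a$, Lemma~\ref{lem:exchange} with $C=B+a$ gives
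\begin{align*}
w(A)\,\varphi_B(a)
&\le\sum_{a'\in A\setminus B}u(a)\,w(A-a'+a)\,w(B+a')\\
&\le w(A)\sum_{a'\in A\setminus B}u(a')\,w(B+a').
\end{align*}
Dividing by $w(A)$ proves~\eqref{eq:dominate}. If $u$ has zeros, apply this to $u+1/m$ for $m=1,2,\dots$. Some set $A$ is chosen infinitely often, and it satisfies~\eqref{eq:dominate} in the limit.

\emph{Several guesses.} We construct disjoint, possibly empty, sets $A_1,\dots,A_k$. At step $t$, change $u$ to zero on $A_1\cup\dots\cup A_{t-1}$. Take the set given by~\eqref{eq:dominate} for this function, and let $A_t$ be its part outside $A_1\cup\dots\cup A_{t-1}$. Put $\Lambda=A_1\cup\dots\cup A_k$. For the original $u$, we then have
\begin{equation}\label{eq:layers}
\varphi_B(a)\le\varphi_B(A_t)\quad\text{for all }B,\ t\text{ and }a\notin\Lambda.
\end{equation}
Let $|T|\le k$ and $j=|T\setminus\Lambda|$. The set $T$ meets at most $k-j$ of the sets $A_t$. We can therefore assign to the elements of $T\setminus\Lambda$ distinct indices $t$ with $A_t\cap T=\emptyset$. By~\eqref{eq:layers}, $\varphi_B(T\setminus\Lambda)\le\varphi_B(\Lambda\setminus T)$. Adding $\varphi_B(T\cap\Lambda)$ to both sides finishes the proof.
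\end{proof}

\section{Connections Between Corruptions and Guesses}

\subsection{Main results}

\begin{theorem}\label{thm:main}
For every population $\bP$ of independent users, every schedule $\bc$ and every $k\ge1$,
\[
\beta^k(\bP;\bc)\le\beta^{k\Gamma(\bc)}(\bP)\le\Gamma(\bc)\cdot\beta^k(\bP).
\]
Moreover, $\Gamma(\bc)\le\min\{2^{|\bc|},(1+|\bc|/r)^r\}$.
\end{theorem}

\begin{proof}
We prove the first inequality for each $\bz$ separately. The claim is that for every distribution of the form~\eqref{eq:gibbs}, with any nonnegative square matrix of positive permanent, the winning probability is at most
\[
\max_{|T|\le k\Gamma(\bc)}\Pr[\tau(1)\in T].
\]
We use induction on $r$. The case $r=0$ is immediate.

Let $r\ge1$, let $I$ be the set corrupted in the first round, and put $K=k\prod_{t\ge2}(c_t+1)$. Condition on the restriction $\tau|_I$. The rest of $\tau$ again has the form~\eqref{eq:gibbs}, for the matrix with rows $I$ and columns $\tau(I)$ deleted. By induction, the conditional winning probability is at most
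\[
\max_{|T|\le K}\Pr\big[\tau(1)\in T\ \big|\ \tau|_I\big].
\]
Let $\Lambda$ be the set from Lemma~\ref{lem:list} for $K$ guesses. The conditional law of $\tau(1)$ is proportional to $\varphi_{\tau(I)}$, so this maximum is at most $\Pr[\tau(1)\in\Lambda\mid\tau|_I]$. The set $\Lambda$ does not depend on $\tau|_I$. Averaging bounds the winning probability by $\Pr[\tau(1)\in\Lambda]$, and $|\Lambda|\le K(c_1+1)=k\Gamma(\bc)$.

For the second inequality, split the $k\Gamma(\bc)$ guesses into $\Gamma(\bc)$ groups of size at most $k$, and output a random group. The bounds on $\Gamma(\bc)$ follow from $c_t+1\le2^{c_t}$ and the AM--GM inequality.
\end{proof}

The list in Lemma~\ref{lem:list} does not use the distributions of the users in $I$. It therefore also defeats cover traffic of unknown design.

\begin{corollary}\label{cor:dummy}
Suppose that $c$ dummy messages are added to those of $\bP$ before shuffling. Their joint distribution may depend on the multiset of genuine messages, but on nothing else about them. An adversary who knows only $\bP$ and $c$ can succeed with probability at least $\beta^k(\bP)$ using $k(c+1)$ guesses. In particular, if $\bP'$ is obtained from $\bP$ by adding $c$ independent users, then
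\[
\frac{\beta(\bP)}{c+1}\le\beta(\bP')\le\beta(\bP).
\]
\end{corollary}

\begin{proof}
Define $u$ and $w$ on the $n+c$ positions, with $H=\{2,\dots,n\}$, and output the set $\Lambda$ of Lemma~\ref{lem:list}. Condition on the whole list and on the set $B$ of dummy positions. The likelihood of the dummies is the same for all assignments of the genuine users to the other positions. So the posterior of $\tau(1)$ is proportional to $\varphi_B$, and equals the posterior given only the genuine sublist. By Lemma~\ref{lem:list}, $\Lambda$ has at least the posterior mass of the best $k$ guesses for that sublist. The expectation of the latter mass is $\beta^k(\bP)$.

Choosing a random element of $\Lambda$ for $k=1$ gives the lower bound on $\beta(\bP')$. The upper bound holds because an adversary against $\bP$ can simulate the extra users.
\end{proof}

The factor $c+1$ is attained when the new users have distribution $P_1$ and all other users have supports disjoint from that of $P_1$.

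\subsection{Tightness analysis}

One family of populations shows that Theorem~\ref{thm:main} is sharp for all schedules.

\begin{exmp}\label{ex:path}
Let $n\ge3$, $m=n-1$ and $0<p<1$. Label the users other than the target by the elements of $[m]$. The user labelled $v$ sends $\{v\}$ with probability $p$. Otherwise this user sends the unordered pair $\{v,v'\}$, where $v'$ is uniform on $[m]\setminus\{v\}$. The target sends a uniformly random $2$-element subset of $[m]$.
\end{exmp}

\begin{theorem}\label{thm:tight}
In Example~\ref{ex:path}, put $\delta=3/(p^2(n-2))$. For all $k\ge1$ and all schedules $\bc$,
\begin{align*}
\beta^k(\bP)&\le1-(1-p)^k+\delta,\\
\beta^k(\bP;\bc)&\ge1-(1-p)^{k\Gamma(\bc)}-\delta.
\end{align*}
Consequently, the number $k\Gamma(\bc)$ of guesses in Theorem~\ref{thm:main} cannot be lowered even by one, and
\[
\sup_{n,\bP}\ \frac{\beta^k(\bP;\bc)}{\beta^k(\bP)}=\Gamma(\bc).
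\]
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Viewed as edges, the plausible messages of the target form a path. Each user on the path sent the edge pointing away from the target, so corruptions act as comparisons in a search.

\section{Analysis of the Blanket Bound under Corruptions}

\subsection{Analysis via the clone decomposition}

Suppose that $P_i\ge\gamma P_1$ pointwise for all $i$. In the setting of~\eqref{eq:M} this holds with $\gamma=1/M$. Following~\cite{Clones,SCW}, let each user $i\ge2$ sample from $P_1$ with probability $\gamma$, and from a leftover distribution otherwise. Let $F$ consist of the target and all users who sample from $P_1$. Then $|F|\sim1+\mathrm{Bin}(n-1,\gamma)$.

\begin{lemma}\label{lem:sym}
Fix a deterministic adversary, and let $O$ be the set of users that it corrupts. Conditionally on $\bz$, on $F$, on the positions of all users outside $F$, and on the adversary's transcript, $\tau(1)$ is uniform on $\tau(F\setminus O)$.

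Hence, if $\gamma n\to\infty$ and $|\bc|=o(\gamma n)$, then
\[
\beta(\bP;\bc)\le\frac{1+o(1)}{\gamma n}.
\]
\end{lemma}

\begin{proof}
Given $F$, the messages of its members are i.i.d.\ and independent of the others. So, given also $\bz$ and the positions of the other users, $\tau|_F$ is a uniform bijection onto the remaining positions. For fixed $\bz$, a possible transcript occurs exactly when $\tau$ takes the reported values on the users named in it. Conditioning on these values leaves a uniform bijection on $F\setminus O$, which contains the target.

The winning probability is thus at most
\[
\Ex\frac1{|F\setminus O|}\le\Ex\frac1{\max\{1,|F|-|\bc|\}}.
\]
For fixed $\xi\in(0,1)$, the Chernoff bound shows that $|F|\le(1-\xi)\gamma(n-1)$ has probability at most $e^{-\xi^2\gamma(n-1)/2}=o(1/(\gamma n))$. The expectation is therefore at most $(1+o(1))/((1-\xi)\gamma n)$, and $\xi$ is arbitrary.
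\end{proof}

So the bound $M/n$ tolerates $o(n/M)$ adaptive corruptions. We now show that a better bound need not tolerate even polylogarithmically many.

\subsection{A population that attains the blanket bound}

\begin{exmp}\label{ex:tree}
Take a complete $b$-ary tree of depth $D$, where $b,D\ge2$. Its vertices are the messages, and $E$ is its edge set. Let $U_e$ be uniform on the two endpoints of the edge $e$, and let
\[
\bar U(v)=\frac1{|E|}\sum_{e\in E}U_e(v)=\frac{\deg(v)}{2|E|}.
\]
For $0\le\gamma<1$, define a randomizer on $E\cup\{*\}$ by
\[
\R(e)=\gamma\bar U+(1-\gamma)U_e,\qquad\R(*)=\bar U.
\]
The target has input $*$, which behaves like a uniformly random edge. Each edge is the input of $W$ other users, so $n=1+W|E|$.

No vertex lies on every edge, so the blanket is $\gamma\bar U$ and $M=1/\gamma$. Since $\beta_N(\bar U,\bar U)=1/N$, the blanket bound is
\[
\psi=\Ex\frac1{|F|}=\frac{1-(1-\gamma)^n}{\gamma n}.
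\]
For $\gamma=0$ we have $M=\infty$ and $\psi=1$.
\end{exmp}

\begin{theorem}\label{thm:tree}
In Example~\ref{ex:tree}, let $0<\eta\le1/10$ and $0\le\gamma\le\eta$, and suppose that
\begin{equation}\label{eq:W}
W\ge48\,D\,\eta^{-2}\ln n.
\end{equation}
Let $\bc$ consist of $D$ rounds of $bW$ corruptions. Then
\[
\beta(\bP)\le\frac{1+8\eta}{n}\qquad\text{and}\qquad\beta(\bP;\bc)\ge\psi.
\]
\end{theorem}

\begin{proof}
The first inequality is proved in Appendix~\ref{app:tree}. For the second, we give an attack that only counts messages.

Call a position \emph{unclaimed} if no user corrupted so far occupies it. Let $\mathcal T_v$ be the subtree rooted at $v$, and let $m_v$ be its number of edges. The adversary walks down from the root, maintaining three properties of the current vertex $v$:
\begin{enumerate}
\item All users of the edge above $v$, if there is one, have been corrupted.
\item No user of an edge of $\mathcal T_v$ has been corrupted.
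\item More than $Wm_v$ unclaimed positions carry a message in $\mathcal T_v$.
\end{enumerate}
These hold at the root because $n>W|E|$.

If $v$ is not a leaf, the adversary corrupts the $bW$ users of the edges from $v$ to its children. The number of unclaimed positions with a message in $\mathcal T_v$ then still exceeds
\[
Wm_v-bW=\sum_{x\text{ child of }v}Wm_x.
\]
So either some unclaimed position carries the message $v$, or some child satisfies all three properties. In the first case the adversary guesses that position. Otherwise it moves to that child. At a leaf $v$, the third property supplies an unclaimed position carrying $v$, which it guesses.

The attack uses at most $D$ rounds. When it stops at $v$, all users of edges incident to $v$ have been corrupted. A user outside $F$ sends an endpoint of their own edge, so the guessed position belongs to an uncorrupted member of $F$. By Lemma~\ref{lem:sym}, the attack wins with probability $\Ex[1/|F\setminus O|]\ge\Ex[1/|F|]=\psi$.
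\end{proof}

\begin{corollary}\label{cor:rounds}
Fix $\eta\in(0,1/10]$.
\begin{enumerate}
\item For infinitely many $n$ and every $M\in[1/\eta,\infty]$, there are a randomizer and inputs with ratio $M$ in~\eqref{eq:M}, and a schedule with $|\bc|=O(\eta^{-2}\log^3n)$, such that $n\beta(\bP)\le1+8\eta$ and $\beta(\bP;\bc)\ge\psi$. If $M=\infty$, then $\beta(\bP;\bc)=1$. If $M\le n/\log^4n$, then
\[
n\beta(\bP;\bc)=(1+o(1))M.
\]
\item For each $r\ge2$ and infinitely many $n$, there is a population with $n\beta(\bP)\le1+8\eta$ in which $O(\eta^{-2}r^2n^{1/r}\log n)$ corruptions in $r$ rounds locate the target with certainty.
\item Conversely, if any population satisfies $n\beta(\bP)\le2$ and $\beta(\bP;\bc)\ge1/2$ for an $r$-round schedule, then
\[
|\bc|\ge\max\big\{\log_2n-2,\ r\big((n/4)^{1/r}-1\big)\big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Given $b$ and $D$, let $W$ be the least positive integer satisfying~\eqref{eq:W} with $n=1+W|E|$. By minimality, $W\le1+48D\eta^{-2}\ln n$. Also $b^D\le n$, and the attack uses at most $DbW$ corruptions.

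For the first part, take $b=2$, $\gamma=1/M$ and $D\to\infty$. If $M\le n/\log^4n$, then $\psi=(1-o(1))M/n$ and $|\bc|=o(\gamma n)$, so Lemma~\ref{lem:sym} gives the matching upper bound. For the second part, take $D=r$, $\gamma=0$ and $b\to\infty$. For the third, Theorem~\ref{thm:main} forces $\Gamma(\bc)\ge n/4$, and we apply its two bounds on $\Gamma(\bc)$.
\end{proof}

\textbf{Scope of the example.} For $\gamma>0$, the randomizer of Example~\ref{ex:tree} is $\varepsilon$-DP with $e^\varepsilon=1+(1-\gamma)|E|/\gamma$, which is much larger than $M$. The example therefore concerns the bounds $\psi$ and $M/n$, which are the strongest in~\cite{SCW}. It does not attain their weaker consequence $e^\varepsilon/n$. Its anonymity guarantee applies to the target, not to the other users.

\section{Conclusion}

For independent users with one message each, a round of $c$ corruptions is worth at most a $(c+1)$-fold increase in the number of guesses. These factors can be attained simultaneously over any number of rounds when $n$ is large. As a result, an analysis tailored to the population always remains valid, up to a factor $c+1$, against one round of corruptions. Against polylogarithmically many adaptive corruptions, it can lose its entire improvement over the blanket bound.

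One gap remains. With unrestricted rounds, the least number of corruptions that can raise the success probability from $2/n$ to $1/2$ is $\Omega(\log n)$, and our construction uses $O(\log^3n)$. We have not determined the correct power of the logarithm.

\appendix

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
View $\bz$ as a multigraph on $[m]$, in which a pair is an edge and a singleton marks its vertex. If the user labelled $v$ sends $\{v,v'\}$, we say that $v$ \emph{points to} $v'$. Without the target's edge, each vertex is either marked or has exactly one pointer. Each component is then of one of two kinds. It is a tree with one marked vertex, to which all pointers lead, or it contains a cycle and has no marked vertex.

\textbf{The posterior.} Let $\mathcal E$ be the event that the target's edge joins two different trees. This happens exactly when the graph of $\bz$ has a component with two marked vertices, so $\mathcal E$ is determined by $\bz$. On $\mathcal E$, this component is unique and is a tree. Let $S$ be the number of edges on the path between its marked vertices.

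In every assignment of users to messages consistent with $\bz$, the target's edge separates the two marked vertices. Hence it lies on this path. Conversely, each edge of the path extends to exactly one assignment within the component: delete the edge and direct each of the two resulting trees towards its mark. The possible assignments in other components do not depend on this choice.

All consistent assignments have the same likelihood, because $\bz$ fixes the number of singletons. Thus, given $\bz\in\mathcal E$, the target's edge is uniform among the $S$ edges of the path.

\textbf{The length of the path.} Follow the pointers from the two endpoints of $y_1$. The event $\mathcal E\cap\{S=s\}$ says that the two walks take $s-1$ steps in total, each to a new vertex, and that both end at marked vertices. There are $s$ ways to divide the steps between the walks. With $q_s=sp^2(1-p)^{s-1}$, we get
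\[
\Pr[\mathcal E,\,S=s]=q_s\prod_{j=1}^{s-1}\max\Big\{0,1-\frac{j}{m-1}\Big\}\le q_s.
\]
The sequence $(q_s)$ is the law of $G_1+G_2-1$, where $G_1,G_2$ are independent geometric variables of mean $1/p$. Its second moment is $2(1-p)/p^2+(2/p-1)^2\le6/p^2$. Therefore
\begin{align}
\Pr[\mathcal E^{\mathsf c}]&=\sum_{s\ge1}\big(q_s-\Pr[\mathcal E,\,S=s]\big)\nonumber\\
&\le\sum_{s\ge1}q_s\frac{s^2}{2(m-1)}\le\delta.\label{eq:deficit}
\end{align}
For every integer $K\ge1$ we also have
\begin{equation}\label{eq:geo}
\sum_{s\ge1}q_s\min\{1,K/s\}=p\,\Ex\min\{G_1,K\}=1-(1-p)^K.
\end{equation}
On $\mathcal E$, an adversary with $k$ guesses and no corruptions wins with conditional probability at most $\min\{1,k/S\}$. With~\eqref{eq:deficit} and~\eqref{eq:geo}, this gives the upper bound on $\beta^k(\bP)$.

\textbf{The attack.} Put $K=k\Gamma(\bc)$. On $\mathcal E$, the adversary selects a segment of $\min\{S,K\}$ consecutive edges of the path. An interior vertex of the path points away from the target's edge. Corrupting its user therefore reveals on which side of that vertex the target's edge lies.

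In round $t$, the adversary cuts the current segment into at most $c_t+1$ pieces, each with at most $k\prod_{t'>t}(c_{t'}+1)$ edges. It corrupts the users at the cut vertices and keeps the indicated piece. After the last round it guesses the at most $k$ remaining edges.

The attack wins whenever the target's edge lies in the initial segment. Given $\bz\in\mathcal E$, this has probability $\min\{1,K/S\}$. By~\eqref{eq:deficit} and~\eqref{eq:geo}, the winning probability is at least $1-(1-p)^K-\delta$.

\textbf{Consequences.} For fixed $p$ and large $n$ we have $2\delta<p(1-p)^{K-1}$, so $\beta^k(\bP;\bc)>\beta^{K-1}(\bP)$, where $\beta^0=0$. Letting $n\to\infty$ and then $p\to0$ makes the ratio of our two bounds tend to $K/k=\Gamma(\bc)$. Theorem~\ref{thm:main} shows that the supremum is no larger.
\end{proof}

\subsection{Proof of the first inequality of Theorem~\ref{thm:tree}}\label{app:tree}

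\begin{proof}
Give the adversary the set $F$ and the positions of $F\setminus\{1\}$, which can only help. The messages of these users are independent of the rest and can be discarded. What remains is the target, with $y_1\sim\bar U$, and $W_e\sim\mathrm{Bin}(W,1-\gamma)$ users with distribution $U_e$ for each edge $e$.

By Hoeffding's inequality and~\eqref{eq:W},
\[
\Pr[W_e<(1-2\eta)W]\le e^{-2\eta^2W}\le n^{-3}.
\]
Until the last step, condition on values satisfying $W_e\ge(1-2\eta)W\ge W/2$ for all $e$.

\textbf{An exact formula.} Let $N_v$ be the number of remaining messages equal to $v$. Let $\pi(v)$ be the set of edges on the path from the root to $v$. For an edge $e$ with lower endpoint $x$, let $B_e$ count the remaining users of $e$ who send $x$. The $B_e$ are independent of each other and of $y_1$. Each has law $\mathrm{Bin}(W_e,1/2)$, whose mass function we denote by $p_e$. Define
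\[
K_e=\sum_{v\in\mathcal T_x}N_v-\sum_{e'\text{ in }\mathcal T_x}W_{e'}
=B_e+\mathbf 1[e\in\pi(y_1)].
\]
If $e$ is the edge above $v$, then
\begin{equation}\label{eq:N}
N_v=K_e+\sum_{e'\text{ from }v\text{ to a child}}(W_{e'}-K_{e'}).
\end{equation}
At the root the same identity holds with $1$ in place of $K_e$. So the vector $\boldsymbol K=(K_e)$ and the histogram $(N_v)$ determine each other.

Given the histogram, the order of the list is independent of $y_1$. Given the list and $y_1=v$, the target's position is uniform among the $N_v$ positions carrying $v$. Hence the optimal success probability is
\begin{equation}\label{eq:exact}
\sum_{\boldsymbol K}\ \max_{v:N_v>0}\ \frac{\bar U(v)}{N_v}\prod_{e\in E}p_e\big(K_e-\mathbf 1[e\in\pi(v)]\big).
\end{equation}
Each summand is at most the probability of its vector $\boldsymbol K$.

\textbf{Typical vectors.} Put $t_e=2K_e/W_e-1$. Call $\boldsymbol K$ \emph{typical} if
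\[
|t_e|\le\frac{\eta}{\sqrt D}\ \text{ for all }e,\qquad
\sum_{e\in\pi(v)}t_e\le\eta\ \text{ for all }v.
\]
For a typical vector we have $0<K_e<W_e$ and
\[
\frac{p_e(K_e-1)}{p_e(K_e)}=\frac{K_e}{W_e-K_e+1}
\le\frac{1+t_e}{1-t_e}\le e^{2t_e+|t_e|^3}.
\]
The last step follows from the power series of $\ln\frac{1+t}{1-t}$ for $|t|\le1/2$. A path has at most $D$ edges, so the product in~\eqref{eq:exact} is at most $e^{2\eta+\eta^3}\prod_ep_e(K_e)$.

By~\eqref{eq:N}, $N_v\ge\deg(v)(1-\eta)(1-2\eta)W/2$. Since $W|E|=n-1$, this gives
\[
\frac{\bar U(v)}{N_v}\le\frac1{(1-\eta)(1-2\eta)(n-1)}.
\]
The products $\prod_ep_e(K_e)$ sum to at most $1$. The typical vectors therefore contribute at most
\[
\frac{e^{2\eta+\eta^3}}{(1-\eta)(1-2\eta)}\cdot\frac1{n-1}\le\frac{1+7\eta}{n-1}
\]
to~\eqref{eq:exact}. Here we used that the first factor is convex in $\eta$, equals $1$ at $\eta=0$, and is below $1.7$ at $\eta=1/10$.

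\textbf{Atypical vectors.} The variable $s_e=2B_e/W_e-1$ is the average of $W_e$ independent uniform signs, and
\[
0\le t_e-s_e\le\frac4W\le\frac{\eta}{2D}.
\]
So $\boldsymbol K$ is typical unless $|s_e|>\eta/(2\sqrt D)$ for some edge, or $\sum_{e\in\pi(v)}s_e>\eta/2$ for some vertex other than the root. We have $W_e\ge W/2$ and $\sum_{e\in\pi(v)}1/W_e\le2D/W$. Hoeffding's inequality and~\eqref{eq:W} then give
\begin{align*}
\Pr\Big[|s_e|>\frac{\eta}{2\sqrt D}\Big]&\le2e^{-W\eta^2/(16D)}\le2n^{-3},\\
\Pr\Big[\sum_{e\in\pi(v)}s_e>\frac\eta2\Big]&\le e^{-W\eta^2/(16D)}\le n^{-3}.
\end{align*}
Thus the atypical vectors contribute at most $3|E|n^{-3}$.

\textbf{Combining the bounds.} Including the event that some $W_e$ is too small, the exceptional probability is at most $4|E|n^{-3}\le n^{-2}$. Since $n-1\ge W\ge3/\eta$, we conclude that
\[
n\beta(\bP)\le(1+7\eta)\frac{n}{n-1}+\frac1n\le1+8\eta.\qedhere
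\]
\end{proof}

\end{document}
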